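# SLIDING TREE COVERS FOR UNIVERSAL GRAPH LEARNING WITHOUT NODE LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Canonical Tree Cover Neural Networks (CTNNs) process a graph through $K$ spanning trees. They are known to be universal when a canonical node labeling is supplied as input and $K\ge\Upsilon\ln m$, where $\Upsilon$ is the arboricity and $m$ the number of edges. However, no polynomial-time canonical labeling is known, and on dense graphs the second condition asks for order $n\log n$ trees. We remove both conditions by introducing *sliding tree covers*, whose trees differ only in where a family of long paths is cut. For every $K\ge1$, these covers are sampled in expected polynomial time, have expected distortion $O(n^{8/K}\log^7 n)$, and make four-layer CTNNs universal on connected graphs. The network receives no node identifiers, and the guarantee holds for every sample. Conversely, any sampler that makes $L$ such layers universal has expected distortion $n^{\Omega(1/(KL))}/O(KL)$, even on graphs of arboricity two. At any fixed depth $L\ge4$, the optimal distortion is therefore $n^{\Theta(1/K)}$ up to polylogarithmic factors, and $\Theta(\log n/\log\log n)$ trees are necessary and sufficient for polylogarithmic distortion.

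## 1 INTRODUCTION

Message-passing neural networks (MPNNs) are no more expressive than the 1-dimensional Weisfeiler–Leman test (Xu et al., 2019; Morris et al., 2019). A standard route to universality is to give the nodes names. These may be random features (Abboud et al., 2021; Gonon et al., 2026), individualizing labels (Pellizzoni et al., 2024), or tags assigned during walks and searches (Kim et al., 2025; Ito et al., 2025). Nerem et al. (2026) study what is lost when the names come from a finite palette. In all of these approaches, symmetry is broken by extra input to the network. In this work, we ask whether the choice of a few spanning trees can break it instead, and at what cost to graph distances.

Our starting point is the CTNN of Ito, Koutra and Wiens (2026), which combines tree encoders on $K$ minimum spanning trees (MSTs) with message passing on the remaining edges. Their universality result (Theorem 5.5) assumes $K\ge\Upsilon(G)\ln m$ and appends a canonical labeling to the node features. The best known algorithm for such a labeling takes quasipolynomial time (Babai, 2019), and their main experiments use degrees to select the trees. Their distortion result (Theorem 5.2) concerns uniform spanning trees, a different distribution from the one in the universality result. They leave the dense regime open.

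To obtain both guarantees from one cover, we introduce *sliding tree covers*. We locally modify a low-stretch spanning tree so that it contains long paths attached at both ends. Each tree in the cover cuts each path at a random position. The resulting subtree sizes identify enough nodes for the network to reconstruct the graph, while distances change little. Our contributions are the following:

- **Limitations of Label-Free Tree Covers.** Without identifiers, the degree-based MST cover is not universal for any number of trees or layers. Moreover, every sampler must trade distortion for universality.
- **New Sampler: Sliding Tree Covers.** We give a probabilistically invariant sampler that runs in expected polynomial time on every connected graph.
- **Theory: Universality with Low Distortion.** Four layers and any $K\ge1$ trees suffice, on sparse and dense graphs alike. The expected distortion is $O(n^{8/K}\log^7n)$, and at fixed depth its exponent is optimal up to a constant factor.

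## 2 BACKGROUND AND PRELIMINARIES

We first fix notation and the network model. We then state the two external results used by our sampler.

### 2.1 NOTATION ON GRAPHS AND TREES

Graphs $G=(V,E,\mathbf X)$ are simple, unweighted and connected, with $n\ge2$ nodes, $m$ edges, features $\mathbf x_v$ and shortest-path distance $d_G$. In a rooted tree $T$, the *root path* of $v$ leads from $v$ to the root, and $\mathrm{sz}_T(v)$ counts the descendants of $v$, including $v$.

A *sampler* maps $G$ to a random *cover* $\mathcal T=(T_1,\dots,T_K)$ of rooted spanning trees. The trees need not contain all edges of $G$. The *expected distortion* of the sampler on $G$ is

$$D=\max_{u\ne v}\ \frac1K\sum_{k=1}^K\frac{\mathbb E[d_{T_k}(u,v)]}{d_G(u,v)}\ \ge 1 .$$

A sampler is *probabilistically invariant* if every isomorphism $G\to H$ carries its distribution on $G$ to its distribution on $H$.

### 2.2 LABEL-FREE CTNNS AND THEIR EXPRESSIVITY

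We stack the layer of Ito et al. (2026, Section 4.2), aggregating across trees at each node:

$$\mathbf h^{t+1}_v=f_{\rm agg}\Big(\{\!\{\,f_{\rm tree}(T_k,\mathbf h^t)_v+f_{\rm MPNN}(G\setminus T_k,\mathbf h^t)_v:\ k=1,\dots,K\,\}\!\}\Big).$$

Here $f_{\rm tree}$ is equivariant under isomorphisms of rooted trees, and $f_{\rm MPNN}$ is one round of message passing on the edges outside $T_k$. Each layer has its own parameters. After $L$ layers, a readout maps $\{\!\{\mathbf h^L_v\}\!\}$ to $f_{\rm CTNN}(G,\mathcal T)$. The network is *label-free* if $\mathbf h^0_v=\mathbf x_v$, with nothing appended.

Its expressivity is bounded by a color refinement. Set $c_0(v)=\mathbf x_v$ and

$$c_{t+1}(v)=\Big\{\!\!\Big\{\big([T_k,c_t,v],\ \{\!\{c_t(u):uv\in E\setminus E(T_k)\}\!\}\big):\ k=1,\dots,K\Big\}\!\!\Big\},\tag{1}$$

where $[T_k,c_t,v]$ is the isomorphism type of the colored rooted tree with $v$ marked. By induction, $\mathbf h^t_v$ is a function of $c_t(v)$. The output is thus a function of the *signature* $\{\!\{c_L(v):v\in V\}\!\}$.

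Our negative results allow any such tree encoder, while our positive results need only a bottom-up one. Accordingly, we define *bottom-up colors* $b_t$ by the same recursion, replacing $[T_k,c_t,v]$ with the type of the colored subtree rooted at $v$.

### 2.3 LOW-STRETCH SPANNING TREES AND CLUSTERINGS

**Fact 2.1** (Abraham, Bartal and Neiman, 2008). *For every connected $n$-node graph, one can sample in polynomial time a spanning tree $T$ with $\mathbb E[d_T(u,v)]=O(\log^2n)$ for every edge $uv$.*

Their bound is $\tilde O(\log n)$; the weaker form suffices here.

**Fact 2.2** (Miller, Peng, Vladu and Xu, 2015, Lemmas 2.1 and 2.2). *For every $n$-node graph and $0<\beta<1$, one can sample in polynomial time a partition into connected clusters, each with a spanning tree, with the following properties. With probability at least $1-n^{-2}$, all these trees have diameter $O(\beta^{-1}\log n)$. A ball of radius $\rho$ meets at least $j$ clusters with probability at most $(1-e^{-2\rho\beta})^{j-1}$.*

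## 3 LIMITATIONS OF LABEL-FREE TREE COVERS

In this section, we show that the canonical labels cannot simply be dropped from the existing construction. We then quantify what any replacement must pay in distortion. Proofs are deferred to Appendix A.

### 3.1 EXPRESSIVE LIMITATIONS OF MST COVERS

The degree-based MST sampler starts with weight $-(\deg u+\deg v)$ on each edge $uv$. In each round it extracts an MST with random tie-breaking, roots it at a center, and adds $\tau$ to the weights of its edges. As in the coverage lemma of Ito et al. (2026, Lemma 5.3), we take $\tau$ larger than the range of the initial weights.

**Proposition 3.1** (Degree-based MST covers are not universal). *For every $K$, there are non-isomorphic featureless graphs $G,H$ with $5K+23$ nodes, $6K+37$ edges and arboricity two, on which every label-free CTNN using this sampler has the same output distribution, at every depth.*

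For $K\ge10$, these graphs satisfy $K\ge\Upsilon\ln m$, so edge coverage alone does not give universality.

### 3.2 DISTANCE DISTORTION UNDER UNIVERSALITY

The next bound applies to every sampler, regardless of its running time, invariance or choice of roots.

**Theorem 3.2** (Universality forces distortion). *Let $K,L\ge1$. Let $\mathcal G_n$ be the class of connected featureless graphs with at most $n$ nodes and arboricity at most two, and let $f$ assign distinct integers to its isomorphism classes. Suppose that a sampler of $K$ trees and an $L$-layer label-free CTNN satisfy*

$$\Pr\big[\,|f_{\rm CTNN}(G,\mathcal T)-f(G)|<\tfrac12\,\big]\ge\tfrac12\qquad\text{for all }G\in\mathcal G_n .$$

*Then, on some graph in $\mathcal G_n$,*

$$D\ \ge\ \frac{n^{1/(32K(L+1))}}{192\,K(L+1)} .$$

In the hard graphs, low distortion forces each tree to keep almost all edges at one apex node. Its remaining freedom lies mostly in where it cuts certain long paths. When there are too few cut patterns, many paths look alike and can be crossed without changing the signature, in the spirit of indistinguishability arguments for anonymous networks (Angluin, 1980). **This suggests using the cut positions themselves as identifiers.**

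## 4 SLIDING TREE COVERS

Our construction uses three classical ideas: ear decompositions (Whitney, 1932), cutting a cycle at a random edge (Karp's example; see Alon et al., 1995), and the fact that every edge joins an ancestor and a descendant in a depth-first search (DFS) tree (Tarjan, 1972).

### 4.1 EAR SYSTEMS

**Definition 4.1** (Ear system). An *$s$-ear system* of $G$ with root $r$ is an ordered partition of $V\setminus\{r\}$ into *singletons* and *ears*. An ear is a path of $G$ with at least $s$ edges. Each singleton, and each end of an ear, has a *pointer* to a neighbor that is $r$ or lies in an earlier part.

The *skeleton* $U$ consists of the ear nodes and all nodes reached from ear ends by following pointers. The system is *normal* if, for every edge with both endpoints outside $U$, one endpoint is reached from the other by following pointers.

A *cut* $\xi$ selects one edge of each ear. The pointer edges and the unselected ear edges form a spanning tree $T(\xi)$ rooted at $r$. In this tree, pointers lead to parents, and root paths visit the parts in decreasing order.

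Our main structural lemma builds a normal system close to any given spanning tree.

**Lemma 4.2** (Ear systems near a spanning tree). *Let $B$ be a 2-connected graph, $T$ a spanning tree rooted at $r$, and $s\ge2$ an integer. Put $R=12(s+1)(s+2)$. In polynomial time one can find a subtree $C\ni r$ of $T$ and a normal $s$-ear system of $B$ with root $r$ such that, for every cut $\xi$, the tree $T(\xi)$ contains $C$ and every node is within distance $R$ of $C$ in $T(\xi)$.*

To control the effect of these local changes, we start from a tree that keeps whole balls together.

**Lemma 4.3** (Ball-preserving trees). *For every connected graph $B$ with at most $n$ nodes and every $\rho\ge1$, one can sample in polynomial time a spanning tree $T$ such that, for every node $u$,*

$$\mathbb E\big[\max\{d_T(a,a'):d_B(u,a)\le\rho,\ d_B(u,a')\le\rho\}\big]=O(\rho\log^3n).$$

### 4.2 INVARIANT SLIDING TREE COVERS

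Given $G$ and $K$, set

$$\kappa=\min\{K,\lceil\log_2n\rceil\},\qquad s=\lceil8\kappa^2n^{4/\kappa}\rceil,\qquad R=12(s+1)(s+2).$$

The sampler proceeds as follows.

1. Order the nodes uniformly at random. Let $r$ be the first node, and use this order for all arbitrary choices below.
2. Root each block of $G$ at its node closest to $r$. In each 2-connected block, sample a base tree from Lemma 4.3 with $\rho=R+1$, and apply Lemma 4.2. In each bridge, the non-root node points to the root.
3. Concatenate these systems in order of increasing distance from $r$ to the block root.
4. Draw independent uniform cuts $\xi_1,\dots,\xi_\kappa$. Put $T_k=T(\xi_k)$ and $S(v)=\{\mathrm{sz}_{T_k}(v):k\le\kappa\}$. Repeat this step until $S(v)\ne S(w)$ for every ear node $v$ and every node $w\ne v$.
5. Return $T_1,\dots,T_\kappa$, followed by $K-\kappa$ copies of $T_1$.

Step 3 produces an $s$-ear system of $G$, because each node other than $r$ is a non-root node of exactly one block. It is normal, because each edge lies in a block and the skeleton of each block is contained in that of $G$.

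**Lemma 4.4** (Subtree sizes identify ear nodes). *For every $s$-ear system, each attempt in Step 4 succeeds with probability at least $1/2$.*

**Probabilistic invariance.** An isomorphism carries a uniform node order to a uniform node order. All later steps depend only on the ordered graph and fresh randomness. The sampler is therefore probabilistically invariant. The network receives only the graph and the rooted trees; the order and the ear system are discarded.

### 4.3 RUNTIME COMPLEXITY

Steps 1–3 take polynomial time, and Step 4 needs at most two attempts in expectation. The expected preprocessing time is thus polynomial in $n$ and $K$. The sampler does not depend on the features or the target function, so a cover can be computed once and reused.

## 5 DISTORTION AND EXPRESSIVITY BOUNDS FOR SLIDING TREE COVERS

We first bound distortion. We then show that the same cover makes a four-layer network universal.

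### 5.1 EXPECTED DISTORTION BOUNDS

**Theorem 5.1** (Expected distortion). *For every connected graph and every $K\ge1$, the sliding tree cover satisfies*

$$\mathbb E\Big[\max_k d_{T_k}(u,v)\Big]=O\big(n^{8/K}\log^7n\big)\,d_G(u,v)\qquad\text{for all }u,v,$$

*with an absolute implied constant. In particular, $D=O(n^{8/K}\log^7n)$.*

### 5.2 EXPRESSIVITY GUARANTEES WITHOUT NODE LABELS

Each layer has one task. The first identifies the ear nodes by their subtree sizes, and the second identifies the rest of the skeleton. The third records the non-tree edges, and the fourth collects these records at the root.

**Lemma 5.2** (Four layers reconstruct the graph). *There is a single map that takes $\{\!\{b_4(v):v\in V\}\!\}$ to the isomorphism class of $(V,E,\mathbf X)$, for every connected graph and every cover the sliding sampler can return.*

**Theorem 5.3** (Label-free universality). *Let $K\ge1$ and let $\mathcal G$ be a finite class of connected graphs. Assume that the bottom-up tree encoder, the message-passing layer, the aggregation and the readout are universal on their domains. For every invariant $f:\mathcal G\to\mathbb R$ and every $\varepsilon>0$, there is a four-layer label-free CTNN with*

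$$|f_{\rm CTNN}(G,\mathcal T)-f(G)|\le\varepsilon$$

*for every $G\in\mathcal G$ and every cover $\mathcal T$ the sliding sampler can return on $G$.*

Compared with Theorem 5.5 of Ito et al. (2026), changing the sampler removes both the condition on $K$ and the canonical labeler. Although the cover is random, there is no failure probability.

For $K=1$ we have $s>n$, so there are no ears and the sampler returns a DFS tree. Reconstruction then rests on the same observation as DFS codes (Yan and Han, 2002). The ears allow us to keep this reconstruction property while making the distortion small. By Theorem 3.2, the resulting trade-off has the right order.

**Corollary 5.4** (Trees versus distortion). *Fix $L\ge4$. Among samplers of $K$ trees that make $L$-layer label-free CTNNs universal on connected graphs with at most $n$ nodes, the optimal worst-case expected distortion is $n^{\Theta(1/K)}$, up to polylogarithmic factors. To achieve distortion $(\log n)^{O(1)}$, $\Theta(\log n/\log\log n)$ trees are necessary and sufficient.*

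This is asymptotically fewer trees than $\Upsilon\ln m$ even when the arboricity is constant.

## 6 CONCLUSION

We showed that a few spanning trees can replace node identifiers in CTNNs, and we determined the order of the exponent in the distortion that this requires at fixed depth. The guarantees hold on all connected graphs and use no canonical labeling.

Several questions remain. The constants in our two exponents differ. The lower bound weakens with depth, and we do not know whether additional layers can replace additional trees. For $K>1$, our construction relies on aggregating across trees at each node between layers. Finally, as in the earlier universality theorem, we give no bound on the size of the network, and our results make no claim about training.

## REFERENCES

R. Abboud, İ. İ. Ceylan, M. Grohe, and T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. *IJCAI*, 2021.

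I. Abraham, Y. Bartal, and O. Neiman. Nearly tight low stretch spanning trees. *FOCS*, 2008. arXiv:0808.2017.

N. Alon, R. M. Karp, D. Peleg, and D. West. A graph-theoretic game and its application to the $k$-server problem. *SIAM J. Comput.*, 1995.

D. Angluin. Local and global properties in networks of processors. *STOC*, 1980.

L. Babai. Canonical form for graphs in quasipolynomial time. *STOC*, 2019.

L. Gonon, T. Meyer-Brandis, and N. Weber. Universality and approximation rates of graph neural networks with random features. arXiv:2607.26699, 2026.

M. Ito, D. Koutra, and J. Wiens. Random search neural networks for efficient and expressive graph learning. arXiv:2510.22520, 2025.

M. Ito, D. Koutra, and J. Wiens. Canonical tree cover neural networks for expressive and invariant graph learning. 2026.

J. Kim et al. Revisiting random walks for learning on graphs. *ICLR*, 2025.

G. L. Miller, R. Peng, A. Vladu, and S. C. Xu. Improved parallel algorithms for spanners and hopsets. *SPAA*, 2015. arXiv:1309.3545.

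C. Morris et al. Weisfeiler and Leman go neural: Higher-order graph neural networks. *AAAI*, 2019.

R. R. Nerem, M. Black, A. Vasileiou, C. Morris, and Y. Wang. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809, 2026.

P. Pellizzoni, T. H. Schulz, D. Chen, and K. Borgwardt. On the expressivity and sample complexity of node-individualized graph neural networks. *NeurIPS*, 2024.

R. Tarjan. Depth-first search and linear graph algorithms. *SIAM J. Comput.*, 1972.

H. Whitney. Non-separable and planar graphs. *Trans. Amer. Math. Soc.*, 1932.

K. Xu, W. Hu, J. Leskovec, and S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.

X. Yan and J. Han. gSpan: Graph-based substructure pattern mining. *ICDM*, 2002.

## A MATHEMATICAL PROOFS

### A.1 EXPRESSIVE LIMITATIONS OF MST COVERS

*Proof of Proposition 3.1.*

**Step 1: The graphs.** Take two hubs $a,a'$ and one pendant leaf at $a$. Add $K$ *middle* nodes, each adjacent to both hubs and carrying four pendant leaves. Call this graph the *core*.

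Add sets $X,X'$ of four nodes each, all adjacent to both hubs, and give each node of $X$ one pendant leaf. Between $X$ and $X'$, place a 2-regular bipartite graph: an 8-cycle for $G$, and two 4-cycles for $H$. Subdivide each of its edges once, and let $W$ be the set of subdivision nodes.

The nodes of $W$, $X'$ and $X$ have degrees $2$, $4$ and $5$. Middle nodes have degree $6$, and $a',a$ have degrees $K+8,K+9$. Both graphs are 2-degenerate and contain cycles, so they have arboricity two. Deleting the two nodes of largest degree leaves a 16-cycle in $G$ but not in $H$. Hence $G\not\cong H$.

**Step 2: The trees.** By the choice of $\tau$, edges are ordered first by their number of previous uses and then by decreasing degree sum. Each node of $X\cup X'$ has two hub edges, and each node of $W$ has two edges. In round $k=0,\dots,K-1$, call one edge of each pair *active*: the edge to $a$ or to $X$ when $k$ is even, and the edge to $a'$ or to $X'$ when $k$ is odd. We claim that the MST contains all active edges and no inactive ones.

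By induction, active edges have been used $\lfloor k/2\rfloor$ times and inactive edges $\lceil k/2\rceil$ times. The active edge of each pair is therefore strictly cheaper. A tree contains both hub edges of at most one middle node. Since $k<K$, some middle node $z$ has used only its cheaper hub edge in every earlier round, and so has alternated in the same way.

The inactive edge of $x\in X\cup X'$ is now the unique heaviest edge on the cycle $x,a,z,a'$. The inactive edge of $w\in W$ is the unique heaviest edge on the cycle through $w$, its two neighbors and their active hub edges. Neither edge can belong to an MST. After their deletion, the active edges are bridges, which proves the claim.

**Step 3: The colors.** Use the same tie-breaking on the two cores. The round-$k$ trees then agree on the core. Outside it there are four classes: $X$, $X'$, $W$, and the leaves at $X$. For any two nodes of the same class, some isomorphism between the two trees fixes the core, preserves the classes, and maps one node to the other.

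Each class has at least four nodes, while a tree has at most two centers. The centers thus lie in the core, and the roots can be coupled to agree. Nodes of one class also have the same non-tree neighbors in the core and the same numbers of non-tree neighbors in each class, in both graphs. The same holds for each fixed core node.

By induction in (1), $c_t$ is constant on each class and agrees between $G$ and $H$ on every class and every core node. The signatures coincide. □

### A.2 DISTANCE DISTORTION UNDER UNIVERSALITY

*Proof of Theorem 3.2.* Let $D$ be the supremum of the expected distortion over $\mathcal G_n$, and put

$$q=2L+2,\qquad N=\lfloor\sqrt n\rfloor,\qquad\lambda=\lfloor N^{1/(8qK)}/3\rfloor .$$

It suffices to prove $D\ge\lambda/(8qK)$. Together with $D\ge1$, this gives

$$D\ge\frac{\lambda+1}{16qK}\ge\frac{n^{1/(16qK)}}{96qK},$$

which is the stated bound. Suppose instead that $D<\lambda/(8qK)$. Then $\lambda>8qK\ge32$ and $N\ge(3\lambda)^{32}$. In particular, $q\lambda+2\le N$ and $K\le N/32$.

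**Step 1: The graphs.** For a permutation $\pi$ of $\{1,\dots,N\}$, build $G_\pi$ from an apex $a$ and two paths $u_1,\dots,u_N$ and $w_1,\dots,w_N$. Join $u_i$ to $w_{\pi(i)}$ by a new path with $q\lambda$ edges, called *chain $i$*. Divide the chain into $q$ *threads* of length $\lambda$. Call its $2L+1$ division points $z_{-L},\dots,z_L$, and join each of them to $a$ by a *spoke*.

The graph has $1+N(q\lambda+1)\le N^2$ nodes and is 2-degenerate, so it belongs to $\mathcal G_n$. The apex is its only node of degree above three. The nodes $u_i,w_i$ are exactly those at distance $\lambda$ from the set of neighbors of $a$. An isomorphism $G_\pi\to G_{\pi'}$ therefore restricts to one of the eight automorphisms of the two paths, and this restriction determines $\pi'$ from $\pi$. The family contains at least $N!/8$ isomorphism classes.

Name the nodes and edges independently of $\pi$, naming chain edges by their chain and position. The *configuration* of a cover lists the root and the missing edges of each tree. A spanning tree misses at most one edge per thread. There are at most $(q+1)N$ other edges and at most $N^2\le2^N$ possible roots. The number of configurations is thus at most

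$$\big(2^{q+2}(\lambda+1)^q\big)^{KN}.\tag{2}$$

**Step 2: Most chains are good.** Call a chain *good* if all its spokes lie in all $K$ trees and none of its interior nodes is a root. A missing spoke has tree distance at least $\lambda$. Each spoke is therefore missing from some tree with probability at most $KD/\lambda$. The expected number of bad chains is at most

$$K+NqKD/\lambda<N/4 .$$

With probability greater than $1/2$, at most $N/2$ chains are bad.

**Step 3: Crossing two chains.** The *type* of a good chain records the missing edge, if any, of each of its threads in each tree. There are at most $(\lambda+1)^{qK}$ types. We claim that if good chains $i,i'$ have the same type, then exchanging $\pi(i)$ and $\pi(i')$ while keeping the configuration gives a valid cover with the same signature.

Let $W_j$ denote the segment of a chain from $z_{-j}$ to $z_j$. We first show:

$$\text{for }0\le t\le L-1,\text{ corresponding nodes of }W_{L-t}\text{ in the two chains have the same color }c_t.\tag{3}$$

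This is trivial for $t=0$. In each tree, every thread between two spokes of a good chain misses exactly one edge. For $|j|<L$, the node $z_j$ is therefore a child of $a$, and its subtree is a subpath strictly between $z_{j-1}$ and $z_{j+1}$.

A node $v\in W_{L-t-1}$ belongs to such a subtree contained in $W_{L-t}$. By induction, exchanging this subtree with its counterpart in the other chain is an automorphism of the rooted tree colored by $c_t$. The non-tree neighbors of $v$ also lie in $W_{L-t}$ and correspond between the chains. Equation (1) gives the induction step.

Now cross the chains at the first edge after $z_0$. That is, replace the corresponding edges $xy,x'y'$, where $x,x'$ are the two copies of $z_0$, by $xy',x'y$. Do this in the graph and in every tree containing them. Since the types agree, renaming the later parts of the two chains gives the graph and configuration in the claim.

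We show by induction on $t\le L$ that crossing changes no color $c_t(v)$. A tree that misses the two edges is unchanged. In a tree that contains them, crossing exchanges two pendant paths inside the copies of $W_1$. For $t\le L-1$, these paths have equal colors by (3), so exchanging them is an isomorphism from the old colored rooted tree to the new one. In particular, the new edge set is a tree.

This isomorphism fixes every node outside the two paths. For a node inside them, compose it with the automorphism exchanging the subtrees at $x$ and $x'$; the composition fixes that node. Thus $[T_k,c_t,v]$ is unchanged for every $v$. The multisets of non-tree neighbor colors are also unchanged, because $c_t(x)=c_t(x')$ and $c_t(y)=c_t(y')$. This proves the claim.

**Step 4: Counting signatures.** Fix a configuration with at most $N/2$ bad chains. Label each $w_j$ by the index of its chain if that chain is bad, and by its type otherwise. Permutations with the same labeling differ by exchanges covered by Step 3, so they give the same signature. There are at most $N^{N/2}(\lambda+1)^{qKN}$ labelings.

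Multiplying by (2), the number of signatures arising with at most $N/2$ bad chains is at most

$$N^{N/2}\big(2^{q+2}(\lambda+1)^{2q}\big)^{KN}\le N^{N/2}(3\lambda)^{2qKN}\le N^{3N/4}<N!/8 .$$

The last inequality uses $N!\ge(N/e)^N$ and $N\ge100$.

By Step 2 and the hypothesis, every $G_\pi$ has a cover with at most $N/2$ bad chains on which the error is below $1/2$. For non-isomorphic graphs, these covers give different outputs and hence different signatures. This contradicts Step 1. □

### A.3 EAR SYSTEMS

*Proof of Lemma 4.2.* Put $M=2(s+1)(s+2)$, so that $R=6M$. We build the parts in order. A node is *placed* if it is $r$ or already belongs to a part.

**Step 1: The fixed subtree.** Let $V_y$ be the set of descendants of $y$ in $T$. Call $y\ne r$ *wide* if some node is at distance at least $s+1$ from $y$ in the induced graph $B[V_y]$. Let $C$ consist of $r$, the wide nodes and their ancestors. Place the nodes of $C\setminus\{r\}$ from the top down, as singletons pointing to their parents in $T$.

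Let $Y$ be the set of non-root leaves of $C$. These nodes are wide, and the sets $V_y$ for $y\in Y$ are disjoint.

Each component of $T-C$ has node set $V_z$ for a non-wide node $z$ whose parent lies in $C$. Let $p(z)$ be that parent. On $V_z\setminus\{z\}$, let $p$ be the parent map of a breadth-first search of $B[V_z]$ from $z$. The *level* $\ell(v)$ is the number of $p$-steps from $v$ to $C$. Thus $1\le\ell(v)\le s+1$ outside $C$. For $y\in Y$, following $p$ from a node of $V_y\setminus\{y\}$ stays in $V_y$ and ends at $y$.

To *climb from $v$*, take the nodes $v,p(v),p(p(v)),\dots$ that precede the first placed node. Place them in reverse order as singletons with pointers $p$.

**Step 2: Arches.** Call a path $x_0,\dots,x_t$ of unplaced nodes *balanced* if

$$\ell(x_i)\ge\max\{\ell(x_0),\ell(x_t)\}\qquad\text{for }0<i<t.$$

An *arch* is a balanced path with $s+2\le t\le2s+2$. To *insert* it, climb from $x_0$ and from $x_t$, and then place $x_1,\dots,x_{t-1}$ as an ear pointing to $x_0$ and $x_t$. The climbs avoid the ear because $p$ decreases the level.

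*Every path of unplaced nodes with at least $M$ edges contains an arch.* Start at a node of minimum level. Repeatedly jump to the last node of minimum level among the nodes strictly to the right. Each jump spans a balanced subpath. The destinations have strictly increasing levels, so at most $s+1$ jumps reach the right end. Do the same to the left.

One of these at most $2(s+1)$ subpaths has at least $s+2$ edges. Splitting a balanced path at an interior node of minimum level gives two balanced paths. While the length exceeds $2s+2$, split and keep the longer piece. The result is an arch.

**Step 3: Putting $C\setminus\{r\}$ in the skeleton.** For $y\in Y$, contract all nodes outside $V_y$ to one node $*$. The resulting graph is 2-connected: deleting $*$ leaves $B[V_y]$, and deleting another node $v$ leaves a quotient of the connected graph $B-v$.

Choose $x$ at distance at least $s+1$ from $y$ in $B[V_y]$. By Menger's theorem, there are paths from $x$ to $y$ and from $x$ to $*$ that share only $x$. They give a path

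$$P_y=(y,u_1,\dots,u_t)\ \text{ in }B[V_y],\qquad t\ge s+1,$$

whose last node has a neighbor $w_y\notin V_y$.

For each $y$ with $t>M$, insert an arch inside $P_y-y$. This places only nodes of $V_y$, and the first climb reaches $y$. Hence $y$ joins the skeleton.

Call $y\in Y$ *untouched* if no node of $V_y\setminus\{y\}$ is placed. To insert the *handle* of an untouched node $y$, climb from $w_y$ and then place $u_1,\dots,u_t$ as an ear pointing to $y$ and $w_y$. The climb places no node of $V_y$, and $s+1\le t\le M$. We insert handles in two rounds.

1. While there is an untouched $y$ such that $w_y$ lies in no set $V_{y'}$ already containing a handle, insert the handle of $y$.
2. Insert the handle of every remaining untouched $y$. Here $w_y$ lies in a set $V_{y'}$ containing a first-round handle, so the insertion leaves the other untouched nodes untouched.

Every $y\in Y$ is now in the skeleton. Indeed, it received an arch, received a handle, or was first touched by a climb that continued to $y$. Consequently, every placed node other than $r$ is in the skeleton.

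For every cut, a root path leaving a first-round handle reaches $C$ without meeting another handle. It exits either to $y\in C$ or to $w_y$. From $w_y$, it uses only parts placed before that handle. These are singletons with pointers $p$, and possibly an arch within the set $V_{y'}$ containing $w_y$.

A root path leaving a second-round handle through $w_y$ follows $p$ within $V_{y'}$ until it reaches $y'$ or the first-round handle there. No handles will be added later. Thus *every root path meets at most two handles*.

**Step 4: The remaining nodes.** In each component $Z$ of the graph induced by the unplaced nodes, choose a node $z$ of minimum level. Its neighbor $p(z)$ is placed, since otherwise it would be a node of $Z$ with smaller level. Run DFS in $B[Z]$ from $z$.

If some DFS tree has depth at least $M$, insert an arch along a long root path and restart this step. Each insertion places new nodes, all of which join the skeleton. Eventually all DFS trees have depth below $M$. Place their nodes from the top down as singletons, with $z$ pointing to $p(z)$ and the other nodes pointing to their DFS parents.

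Consider an edge with both endpoints outside the skeleton. If one endpoint is $r$, there are no ears, since the pointers from the first ear would lead to $r$. All pointer chains then reach $r$. Otherwise, both endpoints lie in one final component $Z$, and one is a DFS ancestor of the other. The system is therefore normal.

**Step 5: Distance to $C$.** Every tree $T(\xi)$ contains $C$. Follow a root path until it reaches $C$. It uses at most $M$ edges to leave its initial DFS tree, if any, and at most $M$ edges to leave each of at most two handles.

What remains consists of at most three segments made of $p$-steps and passages through arches. A passage has at most $2s+1$ edges and ends at a level no larger than where it began. It is followed by a $p$-step, which decreases the level. Each segment therefore has at most $(s+1)(2s+2)\le M$ edges. The total is at most $6M=R$.

The construction uses polynomially many graph searches and disjoint-path computations. □

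*Proof of Lemma 4.3.* We may take $n=|V(B)|$. Apply Fact 2.2 with $\beta=1/(2\rho)$. Contract the clusters, keeping one original edge between each adjacent pair. Apply Fact 2.1 to the quotient with fresh randomness. The selected edges and the cluster trees form a spanning tree $T$ of $B$.

Let $J$ be the number of clusters meeting the radius-$\rho$ ball around $u$. Then

$$\mathbb E[J]\le\sum_{j\ge1}(1-e^{-1})^{j-1}=e .$$

The ball is connected, so these clusters are connected by $J-1$ quotient edges. Their diameter in the sampled quotient tree is at most the sum of the tree distances of these edges. Conditional on the clustering, this sum has expectation $O(J\log^2n)$.

If all cluster trees have diameter $O(\rho\log n)$, a quotient path with $j$ edges lifts to a path with $O((j+1)\rho\log n)$ edges. The complementary event contributes at most $n\cdot n^{-2}$ to the expectation. The bound follows. □

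### A.4 INVARIANT SLIDING TREE COVERS

**Lemma A.1** (One random cut). *Let $v$ be an ear node, let $w\ne v$, and let $\xi$ be uniform. For every fixed integer $b$,*

$$\Pr[\mathrm{sz}_{T(\xi)}(v)=b]\le\frac2s,\qquad\Pr[\mathrm{sz}_{T(\xi)}(v)=\mathrm{sz}_{T(\xi)}(w)]\le\frac2s .$$

*Proof.* Write the ear as $P=(x_0,\dots,x_t)$, with $t\ge s$ and $v=x_i$. Fix the cuts of all other ears. Let $T^j$ be the tree in which $x_jx_{j+1}$ is cut. Whether a root path meets $P$, and where it first does so, are independent of $j$.

Suppose $i\le j<j'$. Let $A$ be the nonempty set of nodes whose root paths first meet $P$ in $\{x_{j+1},\dots,x_{j'}\}$. Passing from $T^j$ to $T^{j'}$ adds exactly $A$ to the descendants of $v$, and changes no root path of a node outside $A$. In particular, the subtree size of $v$ is strictly increasing over $j\ge i$.

Suppose also that $v$ and $w$ have equal subtree sizes in $T^{j'}$. Their subtrees are then disjoint, so the subtree of $w$ avoids $A$. All its nodes are thus descendants of $w$ in $T^j$ as well, and

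$$\mathrm{sz}_{T^j}(w)\ge\mathrm{sz}_{T^{j'}}(w)=\mathrm{sz}_{T^{j'}}(v)>\mathrm{sz}_{T^j}(v).$$

Each of the two events therefore occurs for at most one $j\ge i$. Reversing the ear shows the same for $j<i$. There are $t\ge s$ equally likely cuts. □

*Proof of Lemma 4.4.* Fix an ear node $v$ and $w\ne v$. If $S(v)=S(w)$, there is a map $\phi:\{1,\dots,\kappa\}\to\{1,\dots,\kappa\}$ with

$$\mathrm{sz}_{T_k}(v)=\mathrm{sz}_{T_{\phi(k)}}(w)\qquad\text{for every }k.$$

Fix $\phi$, and discard one equation from each cycle of $\phi$ of length at least two. At least $\kappa/2$ equations remain. We can order the indices so that, in each remaining equation, $\phi(k)$ equals or precedes $k$.

Reveal the trees in this order. By Lemma A.1, each remaining equation holds with conditional probability at most $2/s$. Summing over $\phi$ gives

$$\Pr[S(v)=S(w)]\le\kappa^\kappa(2/s)^{\kappa/2}=(2\kappa^2/s)^{\kappa/2}\le2^{-\kappa}n^{-2}.$$

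A union bound over the pairs $(v,w)$ completes the proof. □

### A.5 EXPECTED DISTORTION BOUNDS

*Proof of Theorem 5.1.* By the triangle inequality along a shortest path, it suffices to consider an edge $uv$. Bridges belong to every spanning tree. Otherwise, let $B$ be the block containing $uv$, with base tree $T$ and fixed subtree $C$.

For any cut $\xi$, Lemma 4.2 gives nodes $a,a'\in C$ within distance $R$ of $u,v$, respectively, in $T(\xi)$. Both lie within distance $R+1$ of $u$ in $B$. Since $C$ is a subtree of both $T$ and $T(\xi)$,

$$d_{T(\xi)}(u,v)\le2R+\max\{d_T(a,a'):d_B(u,a)\le R+1,\ d_B(u,a')\le R+1\}.$$

The right side does not depend on $\xi$. Step 4 of the sampler redraws only the cuts, so it leaves the distribution of $T$ unchanged. Lemma 4.3 gives

$$\mathbb E\Big[\max_kd_{T_k}(u,v)\Big]=O(s^2\log^3n)=O(\kappa^4n^{8/\kappa}\log^3n).$$

Finally, $\kappa=O(\log n)$ and $n^{8/\kappa}\le2^8n^{8/K}$. □

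### A.6 EXPRESSIVITY GUARANTEES WITHOUT NODE LABELS

*Proof of Lemma 5.2.* Note that $b_{t+1}(v)$ determines $b_t(v)$. Also, the skeleton $U$ is closed under taking parents in every tree $T(\xi)$. The subtree at a node outside $U$ therefore contains no ear node. It consists of pointer edges and is the same in all trees.

**Step 1: Skeleton nodes have unique colors $b_2$.** The color $b_1(v)$ determines $S(v)$. By the acceptance test, every ear node has a color $b_1$ shared by no other node.

Any other node $v\in U$ is reached from some ear end $z$ by $d$ pointers, for some $d$. It is thus the $d$-th ancestor of $z$ in every tree. If $b_2(w)=b_2(v)$, then in some tree $w$ has a descendant at distance $d$ with color $b_1(z)$. That descendant is $z$, so $w=v$.

**Step 2: The color $b_2$ is injective on every root path.** Take two distinct nodes on a root path. If either lies in $U$, apply Step 1. Otherwise, their subtree sizes are different and do not depend on the tree, so their colors $b_1$ already differ.

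**Step 3: Reconstruction.** Among the colored subtrees recorded in $\{\!\{b_4(v)\}\!\}$, choose one with the most nodes. It is a copy of some tree $T_k$ colored by $b_3$.

For each node $u$, the color $b_3(u)$ gives $\mathbf x_u$ and $b_2(u)$. It also gives the set $A(u)$ of colors $b_2(w)$ over edges $uw$ missing from at least one tree. For each $\alpha\in A(u)$, add an edge to the copy of $T_k$ by the first applicable rule:

1. If exactly one node has color $\alpha$, join $u$ to it.
2. If a proper ancestor of $u$ has color $\alpha$, join $u$ to it.

If neither rule applies, add nothing. Repeated edges are kept once.

*Every added edge belongs to $G$.* Let $w$ be a neighbor of $u$ with $b_2(w)=\alpha$. The first rule selects $w$. If the second rule is used with ancestor $w'$, then $\alpha$ is not unique, so $w,w'\notin U$. Since $U$ is closed under ancestors, $u\notin U$ as well. By normality, $w$ is an ancestor or a descendant of $u$. Hence $w$ and $w'$ lie on a common root path, and Step 2 gives $w=w'$.

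*Every edge of $G$ outside $T_k$ is added.* If one endpoint has a unique color, the first rule applies at the other endpoint. Otherwise, both endpoints lie outside $U$. By normality one is an ancestor of the other, and the second rule adds the edge at the lower endpoint.

This recovers $G$ with its features, up to isomorphism. □

*Proof of Theorem 5.3.* Only finitely many pairs $(G,\mathcal T)$ occur. We choose the layers in order so that, across all these pairs, $\mathbf h_v^t$ is an injective function of $b_t(v)$. This holds for $t=0$.

Given layer $t$, there are finitely many colored subtrees and neighbor multisets. Let $f_{\rm tree}$ approximate an injective encoding of the former in one coordinate, and let $f_{\rm MPNN}$ approximate an injective encoding of the latter in another. For sufficiently accurate approximations, their sum is injective on the finitely many pairs that occur. Similarly, choose $f_{\rm agg}$ to be injective on the finitely many resulting multisets. This gives the induction step.

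By Lemma 5.2, $f(G)$ is a well-defined function of $\{\!\{\mathbf h^4_v\}\!\}$. Its domain is finite, so the readout can approximate it uniformly within $\varepsilon$. □

*Proof of Corollary 5.4.* Additional layers can be chosen injective as above, so Theorems 5.1 and 5.3 give the upper bound for every $L\ge4$. Theorem 3.2 gives the lower bound when $K\le\log n$. For larger $K$, we have $n^{1/K}=O(1)$, and $D\ge1$ suffices.

Taking $K=\lceil\log n/\log\log n\rceil$ gives distortion $O(\log^{15}n)$. Conversely, suppose $D=(\log n)^{O(1)}$ and $K\le\log n$. Theorem 3.2 then gives $n^{1/(32K(L+1))}=(\log n)^{O(1)}$. Taking logarithms yields $K=\Omega(\log n/\log\log n)$. □
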